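\documentclass[11pt,letterpaper]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\NN}{\mathfrak{N}}
\newcommand{\FF}{\mathfrak{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\vv}[1]{|#1\rangle\!\rangle}

\begin{document}
\title{The Qubit Cost of Storing a Stationary Quantum Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many qubits are needed to store $n$ consecutive modes of a stationary, gauge invariant Gaussian state with unknown spectral density, when classical memory is free. Over a Sobolev ball of smoothness $\alpha\le 1/2$, the optimal rate is the largest von Neumann entropy rate in the ball, so the classical memory does not lower the rate at all. For $\alpha>1/2$, by contrast, no qubits are needed. For $0<\alpha<1$ and every positive rate below the entropy rate, the optimal worst case fidelity $F_n$ satisfies $-\log F_n\asymp n^{1-2\alpha}$. In particular a strong converse holds for $\alpha<1/2$ and fails at $\alpha=1/2$. The obstruction is local: the full entropy rate is needed even if the spectral density is known in advance up to a uniform error of order $n^{-1/2}$.
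\end{abstract}

\tableofcontents

\section{Main Results}

\subsection{Introduction}

A classical stationary Gaussian time series can be replaced, for all statistical purposes, by independent observations indexed by frequency, provided its spectral density has smoothness above $1/2$ \cite{GNZ10}. Nussbaum and Szko{\l}a \cite{NS25} studied the quantum counterpart, an $n$-mode Gaussian state with a Toeplitz symbol. They proved that a classical regression model with geometric observations is asymptotically at least as informative as the quantum series over Sobolev balls of smoothness $\alpha>1/2$. For $d$-dependent series they proved asymptotic equivalence. Equivalence to a classical model means that the state can be measured, kept as a classical record, and prepared again with vanishing error, all without knowing the spectral density.

For finite $n$ the states do not commute, because Toeplitz matrices do not. We ask how large the part of the series is that cannot be turned into a classical record: \emph{how many qubits are needed to store the series, if classical memory is free?} The failure of Toeplitz matrices to commute is a boundary effect. One might therefore expect to keep only a boundary layer in quantum memory, with a width that grows gradually as the smoothness decreases. We show that there is no gradual regime. At $\alpha=1/2$ the cost jumps from zero to the full entropy rate, which is attainable with no classical memory at all. We also find the order of the optimal error at every positive rate below the entropy rate.

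The entropy rate is the cost of compressing a quantum source when its correlations with a purifying system must be preserved \cite{Sch95}, \cite{JHHH98}, \cite{BS05}. Here only the density operator has to be reproduced, and the cost can be far smaller. For $n$ copies of a state from a generic parametric family, Yang, Bai, Chiribella and Hayashi \cite{YBCH18} showed that $O(\log n)$ bits and $\delta\log n$ qubits suffice for any $\delta>0$, and that some quantum memory is necessary unless the states commute. For independent draws from a fixed ensemble, Koashi and Imoto \cite{KI01} found the optimal rate. Kuroiwa \cite{Kur26} recently proved an exponential strong converse at that rate for finite dimensional ensembles. Wolff, Christandl, Durhuus, Hirche and Winter \cite{WCD26} constructed incompressible bipartite states from random unitaries.

These results do not settle our question. The time series is neither a product ensemble nor a random construction. Moreover, the Koashi--Imoto rate is unstable under perturbation of the ensemble and the constants in \cite{Kur26} depend on the ensemble, whereas the perturbations available in a smoothness class shrink with $n$. We need a bound that is uniform in their size. The index $1/2$ is familiar as the point where equivalences between classical experiments break down \cite{BZ98}. In the present model it marks the failure of equivalence to every experiment whose quantum part has a rate below the entropy rate.

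The mechanism is as follows. A perturbation of the spectral density on the scale $1/n$ can change the intensity of a single plane wave of any frequency. A faithful storage must therefore preserve the photon numbers of plane waves both on and between the Fourier frequencies. These observables generate all passive transformations of $L$ neighboring Fourier modes. The only classical information left in such a group of modes is its total photon number, whose entropy is $O(\log L)$, while the entropy of the group is of order $L$.

\subsection{The model}

Let $\FF(E)=\bigoplus_{k\ge0}\vee^kE$ be the symmetric Fock space over a finite dimensional Hilbert space $E$. For an operator $B$ on $E$ write $B_F=\bigoplus_k\vee^kB$. The centered gauge invariant Gaussian state with symbol $A>I$ is
\begin{equation}\label{gauss}
\NN(A)=\det(I-\Gamma)\,\Gamma_F,\qquad \Gamma=(A-I)(A+I)^{-1}.
\end{equation}
We use the following standard properties (cf.\ \cite{NS25}). For unitary $U$ one has $U_F\NN(A)U_F^*=\NN(UAU^*)$. Direct sums of symbols give tensor products of states. The restriction to the modes in a subspace $V$ has as its symbol the compression of $A$ to $V$.

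Let $P_V$ be the projection onto $V$ and $N_V$ the photon number in $V$. For a unit vector $x$ we write $P_x$ and $N_x$. A linear combination $\sum c_xN_x$ depends only on $\sum c_xP_x$. Under $\NN(A)$, with $\lambda=\langle x,Ax\rangle$, the variable $N_x$ is geometric with ratio $(\lambda-1)/(\lambda+1)$. Its mean is $(\lambda-1)/2$, its variance is $(\lambda^2-1)/4$, and its entropy is
\[
h(\lambda)=\frac{\lambda+1}{2}\log\frac{\lambda+1}{2}-\frac{\lambda-1}{2}\log\frac{\lambda-1}{2}.
\]
The function $h$ is increasing, and $h''(\lambda)=-1/(\lambda^2-1)$.

For a real, square integrable function $a(\omega)=\sum_ka_ke^{ik\omega}$ put $A_n(a)=(a_{t-s})_{s,t=0}^{n-1}$. If $\inf a>1$, the stationary quantum time series with spectral density $a$ and its entropy rate are
\[
\rho_{n,a}=\NN(A_n(a)),\qquad s(a)=\frac1{2\pi}\int_{-\pi}^{\pi}h(a(\omega))\,d\omega .
\]
We consider the experiment $\mathcal E_n(\Theta)=(\rho_{n,a},\,a\in\Theta)$, mainly for the Sobolev classes of \cite{NS25},
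\[
\Theta_1(\alpha,M)=\big\{a:\ \|a\|_{2,\alpha}^2\le M,\ a\ge1+M^{-1}\big\},\qquad
\|a\|_{2,\alpha}^2=a_0^2+\sum_k|k|^{2\alpha}|a_k|^2 .
\]
We assume $\sqrt M>1+M^{-1}$ throughout; otherwise the class has at most one element.

\subsection{Storage in a hybrid memory}

A \emph{hybrid memory of quantum dimension $D$} is an algebra $L^\infty(\mu)\otimes M_D(\CC)$, where $\mu$ is any $\sigma$-finite measure. It consists of $\log_2D$ qubits and an unlimited classical register. A \emph{$D$-storage} is a composition $\Lambda=T_2T_1$ of two state transitions (trace preserving, completely positive maps). The encoder $T_1$ maps states on $\FF(\CC^n)$ to normal states on such a memory, and the decoder $T_2$ maps them back. Neither may depend on $a$.

With the fidelity $F(\rho,\sigma)=\|\rho^{1/2}\sigma^{1/2}\|_1$, define
\[
F_n(\Theta,D)=\sup_\Lambda\,\inf_{a\in\Theta}F(\Lambda\rho_{n,a},\rho_{n,a}),
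\]
where the supremum is over all $D$-storages. A noninteger $D$ is rounded down.

This quantity has a statistical meaning. The deficiency of an experiment $(\rho_a)$ with respect to $(\sigma_a)$ is $\inf_T\sup_a\|T\rho_a-\sigma_a\|_1$, and the quantum Le Cam distance is the larger of the two deficiencies \cite{GJ07}. Let $\Delta_n(\Theta,D)$ be the Le Cam distance from $\mathcal E_n(\Theta)$ to the class of all experiments on hybrid memories of quantum dimension $D$. Then
\begin{equation}\label{lecam}
1-F_n(\Theta,D)\le\Delta_n(\Theta,D)\le2\big(1-F_n(\Theta,D)^2\big)^{1/2}.
\end{equation}
For the first inequality, compose the two transitions between the experiments. For the second, take the experiment $(T_1\rho_{n,a})$. In both cases apply \eqref{fvg}. The \emph{qubit rate} of $\Theta$, in natural logarithmic units, is
\[
R(\Theta)=\inf\{R\ge0:\ \Delta_n(\Theta,e^{nR})\to0\}.
\]

\subsection{Main theorems}

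\begin{theorem}\label{thm-main}
Let $\Theta=\Theta_1(\alpha,M)$ with $0<\alpha<1$, and let $R^*=h(\sqrt M)$. The following hold for all large $n$, with positive constants $c,C$ that do not depend on $n$.

(i) If $R>R^*$, then $1-F_n(\Theta,e^{nR})\le e^{-c\sqrt n}$.

(ii) If $0<R<R^*$, then
\[
c\,n^{1-2\alpha}\le-\log F_n(\Theta,e^{nR})\le C\,n^{1-2\alpha}.
\]

(iii) If $\alpha\le1/2$, then $-\log F_n(\Theta,1)\le Cn^{1-2\alpha}$. If $\alpha>1/2$, then $F_n(\Theta,1)\to1$.
\end{theorem}

The main assertion is the lower bound in (ii). The classes decrease in $\alpha$, so \eqref{lecam} gives the following.

\begin{corollary}
The qubit rate of the stationary quantum time series is
\[
R\big(\Theta_1(\alpha,M)\big)=\begin{cases}h(\sqrt M),&0<\alpha\le1/2,\\ 0,&\alpha>1/2.\end{cases}
\]
\end{corollary}

For $\alpha<1/2$ and $R<R^*$, the worst case error in trace norm of any storage tends to its maximal value $2$. At $\alpha=1/2$ the optimal fidelity stays away from both $0$ and $1$. In both cases, (ii) and (iii) show that $-\log F_n$ has the same order at every rate below $R^*$ as it has with no qubits.

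The lower bound comes from a local statement. For a real trigonometric polynomial $a^\circ$ and $\gamma>0$, let
\[
\mathcal U_n(a^\circ,\gamma)=\{a^\circ+g:\ g\text{ a real trigonometric polynomial},\ \deg g<2n,\ \|g\|_\infty\le\gamma\}.
\]

\begin{theorem}\label{thm-local}
Let $a^\circ$ be a trigonometric polynomial with $\min a^\circ>1$, and let $0\le R<s(a^\circ)$. There are $c,C>0$ such that, whenever $\gamma_n\to0$ and $n\gamma_n\to\infty$, for all large $n$
\[
c\,n\gamma_n^2\le-\log F_n\big(\mathcal U_n(a^\circ,\gamma_n),e^{nR}\big)\le C\,n\gamma_n^2 .
\]
The upper bound is attained by discarding the state and preparing $\rho_{n,a^\circ}$.
\end{theorem}

This also determines the rate for other parameter sets. Call a trigonometric polynomial $a^\circ$ an \emph{inner point} of $\Theta\subset\Theta_1(\alpha,M)$ if $\mathcal U_n(a^\circ,\delta n^{-\alpha})\subset\Theta$ for some $\delta>0$ and all large $n$. Let $s^+(\Theta)$ be the supremum of $s$ over $\Theta$, and let $s^-(\Theta)$ be its supremum over the inner points.

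\begin{theorem}\label{thm-general}
Let $0<\alpha<1$ and $\Theta\subset\Theta_1(\alpha,M)$. Assertion (i) of Theorem \ref{thm-main} holds for $R>s^+(\Theta)$, assertion (ii) holds for $0<R<s^-(\Theta)$, and (iii) holds unchanged. Hence if $\alpha\le1/2$ and $s^-(\Theta)=s^+(\Theta)$, then
\[
R(\Theta)=\sup_{a\in\Theta}\frac1{2\pi}\int_{-\pi}^\pi h(a(\omega))\,d\omega .
\]
\end{theorem}

For example, let $\bar a$ be a trigonometric polynomial that satisfies both inequalities defining $\Theta_1(\alpha,M)$ strictly. For $\alpha\le 1/2$, the class $\{a\in\Theta_1(\alpha,M):a\le\bar a\}$ has qubit rate $s(\bar a)$.

We do not determine the sharp constants in (ii), the order of the error for $\alpha\ge1$, or its order for $D=1$ when $\alpha>1/2$.

Section \ref{sec-upper} constructs the storages and Section \ref{sec-lower} contains the converse. The proofs of the three theorems are completed in Subsection \ref{sub-final}.

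\paragraph{Further notation.} The operator, Hilbert--Schmidt and trace norms are $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$. The relative entropy is $S(\rho\|\sigma)$. In $\CC^m$ we use the plane waves and the Fourier basis
\[
u(\omega)=m^{-1/2}(e^{it\omega})_{t=0}^{m-1},\qquad \omega_j=2\pi j/m,\qquad u_j=u(\omega_j),\quad 0\le j<m,
\]
and the circulant matrix $C_m(a)=\sum_ja(\omega_j)P_{u_j}$. For $a\in\Theta_1(\alpha,M)$ we have $A_n(a)\ge(1+M^{-1})I$ and $\|A_n(a)\|_2^2\le nM$.

\section{Upper bound on the storage error}\label{sec-upper}

\subsection{Relative entropy in terms of symbols}

A bound of the following type is proved in \cite{NS25} for uniformly bounded symbols that are close to each other. We need it without these restrictions, since $\Theta_1(\alpha,M)$ is not uniformly bounded for $\alpha\le1/2$.

\begin{lemma}\label{lem-relent}
If $A,A'\ge\lambda_-I$ with $\lambda_->1$, then
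\[
S(\NN(A)\|\NN(A'))\le\frac{\|A-A'\|_2^2}{2(\lambda_-^2-1)}.
\]
\end{lemma}

\begin{proof}
Take spectral decompositions $A=\sum_i\mu_iP_{f_i}$ and $A'=\sum_j\lambda_jP_{e_j}$. The entropy of $\NN(A)$ is $\sum_ih(\mu_i)$, and
\[
-\log\NN(A')=\sum_j\big(h(\lambda_j)+h'(\lambda_j)(2N_{e_j}+1-\lambda_j)\big).
\]
The relative entropy is therefore
\[
\sum_{i,j}|\langle e_j,f_i\rangle|^2\big(h(\lambda_j)+h'(\lambda_j)(\mu_i-\lambda_j)-h(\mu_i)\big).
\]
Apply Taylor's formula and the identity $\sum_{i,j}|\langle e_j,f_i\rangle|^2(\mu_i-\lambda_j)^2=\|A-A'\|_2^2$.
\end{proof}

\subsection{Splitting a Toeplitz matrix}

We mix the first $r$ modes with the last $r$ on beam splitters whose angle varies slowly. This is the folding used for local trigonometric bases and smooth periodization \cite{CM91}, \cite{Wic93}.

Let $n=m+r$ with $1\le r\le m/2$. For $t\in\mathbb Z$ set
\[
\phi(t)=\frac\pi2\min\big(1,\max(0,t/r)\big),\qquad \psi_t=\phi(t)+\phi(t-m),
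\]
and let $\bar t\in\{0,\dots,m-1\}$ be the residue of $t$ modulo $m$. Define $W:\CC^n\to\CC^m\oplus\CC^r$ on the standard basis by
\[
We_t=(\sin\psi_t)\,e_{\bar t}\oplus(\cos\psi_t)\,e_{\bar t},\qquad 0\le t<n.
\]
For $r\le t<m$ we have $\psi_t=\pi/2$, and the formula means $We_t=e_t\oplus0$. For $0\le t<r$ we have $\psi_{t+m}=\psi_t+\pi/2$. Hence $W$ is unitary.

\begin{lemma}\label{lem-fold}
If $a$ is a real trigonometric polynomial of degree less than $m/2$, then
\[
\|WA_n(a)W^*-C_m(a)\oplus A_r(a)\|_2^2\le15\sum_k|k|\min(1,|k|/r)\,|a_k|^2 .
\]
\end{lemma}

\begin{proof}
Let $[k]$ be the representative of $k$ modulo $m$ in $(-m/2,m/2]$. The entries of $C_m(a)$ are $a_{[t-s]}$. If $\cos\psi_s\cos\psi_t\ne0$, then $\bar s,\bar t<r$, so $\bar t-\bar s=[t-s]$. The $(s,t)$ entry of $A_n(a)-W^*(C_m(a)\oplus A_r(a))W$ is therefore
\[
a_{t-s}-a_{[t-s]}\cos(\psi_t-\psi_s).
\]
If $k=t-s$ satisfies $|k|\le m/2$, its modulus is at most $|a_k||\psi_{s+k}-\psi_s|$. If $t-s>m/2$, put $k=t-s-m=[t-s]$. Then $t>r$ and $s<m$, so $\psi_t=\pi/2+\phi(s+k)$ and $\psi_s=\phi(s)$. The modulus is then at most $|a_k||\phi(s+k)-\phi(s)|$. The case $s-t>m/2$ is symmetric.

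The squared norm is thus at most $(4+2)\sum_k|a_k|^2\sum_{s\in\mathbb Z}|\phi(s+k)-\phi(s)|^2$. The increments $|\phi(s+k)-\phi(s)|$ are at most $\frac\pi2\min(1,|k|/r)$, and their sum over $s$ is $\frac\pi2|k|$. Finally $6\pi^2/4\le15$.
\end{proof}

\subsection{Rates above the entropy rate}

\begin{lemma}\label{lem-tail}
Let $A>I$ be an $n\times n$ symbol with $\|A\|_2^2\le nM$, let $V\subset\CC^n$ be a subspace, and let $\delta>0$. Under $\NN(A)$,
\[
\mathbb P(N_V\ge\EE N_V+\delta n)\le2\big(1+(nM)^{-1/2}\big)^{-\delta n}.
\]
Moreover $\EE N_V\le\frac12(nM\dim V)^{1/2}$.
\end{lemma}

\begin{proof}
Diagonalize the compression of $A$ to $V$. Then $N_V$ is a sum of $\dim V$ independent geometric variables, whose means $\nu_j$ satisfy $\sum\nu_j^2\le nM/4$. This gives the bound on $\EE N_V$. With $x=(nM)^{-1/2}$ we have $x\nu_j\le1/2$, so
\[
\EE(1+x)^{N_V}=\prod_j(1-x\nu_j)^{-1}\le e^{x\EE N_V+1/4}\le e^{1/2}(1+x)^{\EE N_V}.
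\]
The last step uses $x\le\log(1+x)+x^2/2$. Now apply Markov's inequality.
\end{proof}

For a projection $Q$ of rank at most $D$, the \emph{truncation} $\mathcal T\rho=Q\rho Q+\Tr(\rho(\one-Q))\,|0\rangle\langle0|$ is a $D$-storage. It satisfies
\begin{equation}\label{trunc}
F(\mathcal T\rho,\rho)\ge\Tr(\rho^{1/2}Q\rho Q\rho^{1/2})^{1/2}=\Tr\rho Q .
\end{equation}
The same bound holds when $\mathcal T$ acts on one tensor factor of a larger system. If the range of $Q$ contains the vacuum $|0\rangle$, no classical register is needed. The next result is a universal code in the manner of \cite{JHHH98}.

\begin{proposition}\label{prop-above}
If $\Theta\subset\Theta_1(\alpha,M)$ and $R>s^+(\Theta)$, then $1-F_n(\Theta,e^{nR})\le e^{-c\sqrt n}$ for large $n$.
\end{proposition}

\begin{proof}
Fix $s^+(\Theta)<R_1<R_2<R$. Split the circle into $J$ equal arcs, and let $\bar\lambda_i(a)$ be the mean of $a$ over the $i$-th arc. The class $\Theta$ is totally bounded in $L_2$, and $h$ is Lipschitz on $[1+M^{-1},\infty)$. So we can fix $J$ such that $J^{-1}\sum_ih(\bar\lambda_i(a))\le R_1$ for all $a\in\Theta$.

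Let $V_i\subset\CC^n$ be spanned by the Fourier vectors with frequency in the $i$-th arc. Put $n_i=\dim V_i$ and $\lambda_i(a)=n_i^{-1}\Tr P_{V_i}A_n(a)$. The linear functionals $\lambda_i$ are bounded on $L_2$ uniformly in $n$, and they converge to $\bar\lambda_i$ on trigonometric polynomials. Hence they converge uniformly on $\Theta$.

Let $Q$ project onto the joint eigenspaces $\{N_{V_i}=k_i,\ 1\le i\le J\}$ for which
\[
\max_ik_i\le nM,\qquad\sum_in_i\,h(1+2k_i/n_i)\le nR_2 .
\]
Since $\binom{p+k}{k}\le\exp(p\,h(1+2k/p))$, the rank of $Q$ is at most $(nM+1)^Je^{nR_2}\le e^{nR}$ for large $n$. We have $1+2\EE N_{V_i}/n_i=\lambda_i(a)$. So there is $\delta>0$ such that, for large $n$ and all $a\in\Theta$, both conditions hold whenever $k_i\le\EE N_{V_i}+\delta n$ for all $i$. Apply Lemma \ref{lem-tail} and \eqref{trunc}.
\end{proof}

\subsection{Rates below the entropy rate}

\begin{proposition}\label{prop-below}
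Let $\Theta=\Theta_1(\alpha,M)$. If $\alpha\le1/2$, then $-\log F_n(\Theta,1)\le Cn^{1-2\alpha}$ for large $n$. If $1/2<\alpha<1$ and $R>0$, then $-\log F_n(\Theta,e^{nR})\le Cn^{1-2\alpha}$ for large $n$, and $F_n(\Theta,1)\to1$.
\end{proposition}

\begin{proof}
\textbf{Step 1. Counting photons after folding.} Each storage will begin with conjugation by $W_F$ and end with its inverse. So consider $\rho=\NN(A')$ with $A'=WA_n(a)W^*$. Let $\tilde a$ be the part of the Fourier series of $a$ with $|k|<m/2$. Then $\|A_n(a-\tilde a)\|_2^2\le nM(m/2)^{-2\alpha}$, and Lemma \ref{lem-fold} gives
\begin{equation}\label{split}
\|A'-C_m(\tilde a)\oplus A_r(\tilde a)\|_2^2\le Cb_n,\qquad b_n=\max(n^{1-2\alpha},r^{1-2\alpha}).
\end{equation}
Let $\lambda_j=\langle u_j,A'u_j\rangle$, let $A''$ be the compression of $A'$ to $\CC^r$, and put
\[
A^0=\Big(\sum_{j<m}\lambda_jP_{u_j}\Big)\oplus A'',\qquad\sigma=\NN(A^0).
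\]
Then $A^0\ge(1+M^{-1})I$. Also $A^0$ is the Hilbert--Schmidt projection of $A'$ onto a subspace that contains $C_m(\tilde a)\oplus A_r(\tilde a)$. By Lemma \ref{lem-relent}, $S(\rho\|\sigma)\le Cb_n$.

Let $\mathcal P$ measure $N_{u_0},\dots,N_{u_{m-1}}$ and prepare the observed number state, leaving the last $r$ modes untouched. This is a pinching that fixes $\sigma$. Hence $S(\rho\|\sigma)=S(\rho\|\mathcal P\rho)+S(\mathcal P\rho\|\sigma)$; all entropies involved are finite because the mean photon number is. By \eqref{fvg},
\begin{equation}\label{pinch}
-\log F(\mathcal P\rho,\rho)\le Cb_n .
\end{equation}

\textbf{Step 2. The case $\alpha\le1/2$.} Take $r=1$ and let $\mathcal P$ count the photons in the last mode as well. It still fixes $\sigma$, so \eqref{pinch} holds, and it is now a $1$-storage.

\textbf{Step 3. The case $\alpha>1/2$, $R>0$.} Take $r=\lfloor\delta n\rfloor$. Let $\mathcal T$ truncate the last $r$ modes to at most $k=\lfloor n\sqrt{\delta M}\rfloor$ photons. The remaining dimension is at most $2^{r+k}\le e^{nR}$ for small $\delta$, so $\mathcal{PT}$ is an $e^{nR}$-storage. Lemma \ref{lem-tail} and \eqref{trunc} give $1-F(\mathcal T\rho,\rho)\le e^{-c\sqrt n}$. Since $(1-F)^{1/2}$ is a metric that contracts under $\mathcal P$, \eqref{pinch} yields $1-F(\mathcal{PT}\rho,\rho)\le Cn^{1-2\alpha}$.

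\textbf{Step 4. The case $\alpha>1/2$, $D=1$.} Take $r=\lfloor n^{1/4}\rfloor$. From the observed counts form the upper left $r\times r$ corner $\hat A_0$ of $\sum_j(2N_{u_j}+1)P_{u_j}$. Let $\hat A$ be its Hilbert--Schmidt projection onto the convex set $\{A\ge(1+M^{-1})I\}$. Let $\Lambda$ apply $\mathcal P$ and replace the last $r$ modes by $\NN(\hat A)$. This is a $1$-storage.

Under $\sigma$ the counts are independent, so each entry of $\hat A_0$ has variance at most $m^{-2}\sum_j\lambda_j^2\le C/n$. The corner of $C_m(\tilde a)$ is $A_r(\tilde a)$, so \eqref{split} gives $\|\EE\hat A_0-A''\|_2^2\le Cb_n$. By Lemma \ref{lem-relent} and Pinsker's inequality,
\[
\|\Lambda\rho-\rho\|_1\le2\|\rho-\sigma\|_1+\EE\|\NN(\hat A)-\NN(A'')\|_1\le C(b_n+r^2/n)^{1/2}\to0 .\qedhere
\]
\end{proof}

\section{Lower bound on the storage error}\label{sec-lower}

We first prove a converse for a product model made of weakly perturbed thermal blocks, and then find that model approximately inside the time series. Two scales are used. \emph{Cells} of $L$ modes determine the constant in the converse. \emph{Blocks} of $\ell\gg L$ modes determine the quality of the approximation. It is essential that the constant does not deteriorate as $\ell$ grows.

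\subsection{Kraus operators of bounded rank}

Say that a transition has \emph{width at most $D$} if it can be written as $\Lambda\rho=\sum_\iota K_\iota\rho K_\iota^*$ with every $K_\iota$ of rank at most $D$. This property is preserved under composition with arbitrary transitions on either side.

\begin{lemma}\label{lem-width}
On any finite set of states, a $D$-storage can be approximated arbitrarily well in trace norm by transitions of width at most $D$.
\end{lemma}

\begin{proof}
We may assume that $\mu$ is a probability measure. The encoded states $T_1\rho$ are finitely many elements of $L^1(\mu;M_D(\CC))$. They can be approximated in $L^1$ by their conditional expectations with respect to one finite partition $(O_i)$ into sets of positive measure. Insert this conditional expectation between $T_1$ and $T_2$. The result is the sum over $i$ of the compositions of the completely positive maps
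\[
\rho\mapsto\int_{O_i}T_1\rho\,d\mu\in M_D(\CC),\qquad X\mapsto T_2\big(X1_{O_i}/\mu(O_i)\big).
\]
Its Kraus operators can be chosen to factor through $\CC^D$.
\end{proof}

\subsection{A spectral gap for nonorthogonal photon counts}

For a subspace $V$ of a finite dimensional space $E$, let $\UU(V)$ be the group of unitaries of $E$ that fix $V^\perp$ pointwise. Given a strongly continuous unitary representation $\mathcal R$ of $\UU(E)$, let $\Pi_V$ be the projection onto the vectors invariant under $\UU(V)$. Write $\Pi_x=\Pi_{\CC x}$.

The next lemma derives a spectral gap from bounded generation, a device familiar from the study of property (T) \cite{Sha99}. The step on rotations is a crude form of a result of Lowenthal \cite{Low71}.

\begin{lemma}\label{lem-gap}
For every $L\ge3$ there is $\zeta\in(0,1]$, depending only on $L$, with the following property. Let $V\subset E$ have orthonormal basis $u_1,\dots,u_L$, and let $w\in E$ be a unit vector with $|\langle u_j,w\rangle|\ge1/(\pi L)$ for all $j$. Then in every such representation
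\[
(\one-\Pi_w)+\sum_{j=1}^L(\one-\Pi_{u_j})\ge\zeta\,(\one-\Pi_V).
\]
\end{lemma}

\begin{proof}
Put $\delta=(\pi L)^{-2}$. In this proof, ``boundedly many'' refers to bounds that depend only on $L$. Call a subspace $V'$ \emph{accessible} if each element of $\UU(V')$ is a product of boundedly many elements of the groups $\UU(\CC w),\UU(\CC u_1),\dots,\UU(\CC u_L)$. By conjugation, such a product maps accessible lines to accessible lines.

\textbf{Step 1.} Let $x,y$ be unit vectors that span accessible lines, with $\delta\le|\langle x,y\rangle|^2\le1-\delta$. We claim that their span is accessible.

The lines in this plane form the Bloch sphere. The groups $\UU(\CC x)$ and $\UU(\CC y)$ act on it as all rotations about two axes, which meet at an angle $\vartheta\in[2\sqrt\delta,\pi/2]$. Rotating the point $x$ about the second axis and then about the first fills the cap of radius $2\vartheta$ around $x$. The product of the two half turns moves $x$ by $2\vartheta$ along a great circle, and boundedly many of its powers carry the cap over this whole circle. A last rotation about the first axis reaches any point of the sphere. Thus all lines in the plane are accessible. By the spectral theorem, so is the plane.

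\textbf{Step 2.} Fix $j\ne k$ and put $p=|\langle u_j,w\rangle|^2+|\langle u_k,w\rangle|^2$. Since $L\ge3$, we have $2\delta\le p\le1-\delta$. Let $U$ multiply $u_j$ and $u_k$ by $i$ and fix their orthogonal complement. Then
\[
|\langle w,Uw\rangle|^2=1-2p(1-p)\in[1/2,1-\delta].
\]
By Step 1 the span of $w$ and $Uw$ is accessible. It contains $y=p^{-1/2}(P_{u_j}+P_{u_k})w$, and $\delta\le|\langle u_j,y\rangle|^2\le1-\delta$. By Step 1 again, the span of $u_j$ and $u_k$ is accessible. Every element of $\UU(V)$ is a product of at most $L^2$ unitaries of such coordinate planes. Hence $V$ is accessible, say with at most $C_L$ factors.

\textbf{Step 3.} If $U\in\UU(\CC x)$, then $\|\mathcal R(U)\psi-\psi\|\le2\|(\one-\Pi_x)\psi\|$ for every vector $\psi$. By the triangle inequality, for $U\in\UU(V)$,
\[
\|\mathcal R(U)\psi-\psi\|\le2C_L\max_{x\in\{w,u_1,\dots,u_L\}}\|(\one-\Pi_x)\psi\|.
\]
Averaging over $\UU(V)$ gives the same bound for $\|(\one-\Pi_V)\psi\|$. Take $\zeta=(2C_L)^{-2}$.
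\end{proof}

\subsection{A product model}\label{sub-product}

Fix $1<\lambda_-\le\lambda_+$ and $\eta>0$. Let $d_L(k)=\binom{L+k-1}{k}$, and let $N$ be the total photon number in the state $\NN(\lambda I_L)$. By Chebyshev's inequality and Stirling's formula, $L^{-1}\log d_L(N)\to h(\lambda)$ in probability, uniformly on $[\lambda_-,\lambda_+]$. Since $d_L\ge1$, we can fix $L\ge3$ and $\beta\ge1$ such that
\begin{equation}\label{choiceL}
e^{-\beta}+\EE\,d_L(N)^{-1/L}\le e^{-h(\lambda)+\eta/2},\qquad\lambda\in[\lambda_-,\lambda_+].
\end{equation}
Let $\zeta$ be the constant of Lemma \ref{lem-gap} for this $L$, and put $\kappa=\eta/(4L\beta)$.

Let $\ell$ be a multiple of $L$ and $m$ a multiple of $\ell$. Split the Fourier basis of $\CC^m$ into consecutive groups of $L$ vectors, spanning the cells $V_i$, and into consecutive groups of $\ell$ vectors, spanning the blocks $E_b$. Suppose that for each cell $V_i\subset E_b$ a unit vector $w_i\in E_b$ is given with
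\begin{equation}\label{probe}
|\langle u_j,w_i\rangle|\ge1/(\pi L)\qquad\text{for all }u_j\in V_i .
\end{equation}
Let $\mathcal X_b$ be the family of all $u_j$ and $w_i$ that belong to block $b$. It has at most $2\ell$ members.

Take $\lambda_b\in[\lambda_-,\lambda_+]$, and put $\tau_b=\NN(\lambda_bI_{E_b})$ and $\tau=\bigotimes_b\tau_b$. For an integer $q\ge1$ and independent uniform signs $\xi=(\xi_x)$ define
\begin{gather*}
Z_x=\min(N_x,q)-\Tr\tau_b\min(N_x,q),\qquad x\in\mathcal X_b,\\
Z_b=\sum_{x\in\mathcal X_b}\xi_xZ_x,\qquad\sigma_\xi=\bigotimes_b\tau_b(\one+\eps Z_b).
\end{gather*}
The operator $\tau_b$ is a function of $N_{E_b}$, so it commutes with every $N_x$ for $x\in E_b$. Hence $\sigma_\xi$ is a faithful state for $\eps\le1/(4\ell q)$. We consider transitions $\Lambda$ on $\FF(\CC^m)$ of width at most $D$, where
\begin{equation}\label{Dcond}
\log D\le\sum_b\ell\,\big(h(\lambda_b)-\eta\big).
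\end{equation}

\begin{proposition}\label{prop-product}
There are $c_0>0$ and $q_0$, depending only on $\lambda_\pm$ and $\eta$, with the following property. For every $\ell$ and every $q\ge q_0$ there is $\eps_0=\eps_0(\ell,q,\lambda_\pm,\eta)>0$ such that \eqref{Dcond} and $0<\eps\le\eps_0$ imply
\[
\EE_\xi\,F(\Lambda\sigma_\xi,\sigma_\xi)\le\exp(-c_0m\eps^2).
\]
\end{proposition}

The proof bounds the fidelity by the overlap of a tilted purification with sectorwise maximally entangled states. This is the scheme that Kuroiwa \cite{Kur26} uses for a fixed ensemble. A spectral gap is combined with the rank of Kraus operators in \cite{WCD26}. What we add is an exponent of order $\eps^2$ per mode, with a constant that is independent of the block size and of the truncation level.

Use the occupation number basis $\{e\}$ of the modes $u_j$ to define complex conjugation and the vectorization $\vv K=\sum_ee\otimes Ke$ of Hilbert--Schmidt operators. Then $(\bar B\otimes X)\vv K=\vv{XKB^*}$. For a state $\tau'$ define a state on $\FF(\CC^m)\otimes\FF(\CC^m)$ by
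\[
\Omega(\tau')=\sum_\iota\vv{K_\iota\tau'^{1/2}}\langle\!\langle K_\iota\tau'^{1/2}| .
\]
For bounded self-adjoint $B$ and $X$,
\begin{equation}\label{choi}
\Tr\Omega(\tau')(\bar B\otimes X)=\Tr X\Lambda(\tau'^{1/2}B\tau'^{1/2}).
\end{equation}

From now on the projections $\Pi$ refer to the representation $\mathcal R(U)=\overline{U_F}\otimes U_F$. Thus $\Pi_x$ projects onto the subspace where $\bar N_x\otimes\one=\one\otimes N_x$. The spaces $\vee^kV_i$ carry inequivalent irreducible representations of $\UU(V_i)$. By Schur's lemma, $\Pi_{V_i}$ acts on the two copies of $\FF(V_i)$ as the projection onto the span of the vectorized projections onto $\vee^kV_i$, $k\ge0$. It acts as the identity on the other cells. In particular the $\Pi_{V_i}$ commute. Put
\[
Y_b=\sum_{V_i\subset E_b}(\one-\Pi_{V_i}),\qquad Y=\sum_bY_b .
\]

\begin{lemma}\label{lem-overlap}
Assume \eqref{Dcond}, and let $\tau'$ be a state with $\tau'\le e^{\eta m/(4L)}\tau$. Then
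\[
\Tr\Omega(\tau')e^{-yY}\le e^{-\kappa ym},\qquad 0\le y\le\beta .
\]
\end{lemma}

\begin{proof}
Let $\mathcal I$ be a set of cells and $\Pi_{\mathcal I}=\prod_{i\in\mathcal I}\Pi_{V_i}$. For $k=(k_i)_{i\in\mathcal I}$, let $Q_k$ project onto $\bigotimes_{i\in\mathcal I}\vee^{k_i}V_i$, a space of dimension $d_k=\prod_{i\in\mathcal I}d_L(k_i)$.

Let $K$ have rank at most $D$. Write it as a matrix $(K_{ee'})$ with respect to the number basis of the cells outside $\mathcal I$. Each entry has rank at most $D$, so
\[
|\Tr K_{ee'}Q_k|^2\le\min(D,d_k)\,\|K_{ee'}Q_k\|_2^2 .
\]
Consequently
\[
\big\|\Pi_{\mathcal I}\vv K\big\|^2=\sum_{k,e,e'}\frac{|\Tr K_{ee'}Q_k|^2}{d_k}\le\sum_k\min(1,D/d_k)\,\|K(Q_k\otimes\one)\|_2^2 .
\]
Take $K=K_\iota\tau'^{1/2}$ and sum over $\iota$. We have $\min(1,z)\le z^{1/L}$, and the $N_{V_i}$ are independent under $\tau$. Therefore
\begin{align*}
\Tr\Omega(\tau')\Pi_{\mathcal I}&\le\sum_k(D/d_k)^{1/L}\Tr\tau'(Q_k\otimes\one)\\
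&\le e^{\eta m/(4L)}D^{1/L}\prod_{i\in\mathcal I}\Tr\tau\,d_L(N_{V_i})^{-1/L}.
\end{align*}
Now $e^{-\beta Y}\le\prod_i(e^{-\beta}+\Pi_{V_i})$. Expand this product and use \eqref{choiceL} and \eqref{Dcond}:
\[
\Tr\Omega(\tau')e^{-\beta Y}\le\exp\Big(\frac mL\Big(\frac\eta4-\eta+\frac\eta2\Big)\Big)=e^{-\kappa\beta m}.
\]
Jensen's inequality gives the claim for $y\le\beta$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop-product}]
Put $\theta=\kappa\zeta/(4\lambda_+^2)$ and $t=\theta\eps^2/2$. The constants in $O(\cdot)$ may depend on $\ell,q,\lambda_\pm,\eta$, but on nothing else. Define
\[
\Sigma_b=\sum_{x\in\mathcal X_b}Z_x^2,\qquad X_b=\one+\theta\eps Z_b-t\Sigma_b,\qquad X_\xi=\bigotimes_bX_b .
\]
For small $\eps$ the operator $X_\xi$ is positive, bounded and invertible. By \eqref{alberti} and the Cauchy--Schwarz inequality,
\[
\big(\EE F(\Lambda\sigma_\xi,\sigma_\xi)\big)^2\le I_1I_2,\qquad I_1=\EE\Tr\sigma_\xi X_\xi^{-1},\quad I_2=\EE\Tr\Lambda(\sigma_\xi)X_\xi .
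\]

\textbf{Step 1. The factor $I_1$.} Let $s_b=\Tr\tau_b\Sigma_b$. Truncation does not increase the variance of $N_x$, so $s_b\le\ell\lambda_+^2/2$. We have $\EE Z_b=0$ and $\EE Z_b^2=\Sigma_b$, and in operator norm
\[
X_b^{-1}=\one-\theta\eps Z_b+t\Sigma_b+\theta^2\eps^2Z_b^2+O(\eps^3).
\]
By independence of the blocks,
\begin{equation}\label{I1}
I_1=\prod_b\big(1+t(2\theta-1)s_b+O(\eps^3)\big).
\end{equation}

\textbf{Step 2. An operator inequality on one block.} By \eqref{choi}, $I_2=\Tr\Omega(\tau)\bigotimes_bG_b$, where
\[
0\le G_b=\EE\,(\one+\eps\bar Z_b)\otimes X_b=\one+t\sum_{x\in\mathcal X_b}\big(2\bar Z_x\otimes Z_x-\one\otimes Z_x^2\big).
\]
Write $Z_x=f(N_x)$. If $k<q$ and $k'\ne k$, then $|f(k)-f(k')|\ge1$. Hence for all integers $k,k'\ge0$,
\[
2f(k)f(k')-f(k')^2=f(k)^2-(f(k)-f(k'))^2\le f(k)^2+1_{\{k\ge q\}}-1_{\{k\ne k'\}} .
\]
For each $x$ separately, apply this to the commuting operators $\bar N_x\otimes\one$ and $\one\otimes N_x$. Then apply Lemma \ref{lem-gap} to each cell in $E_b$. With $B_b=\Sigma_b+\sum_{x\in\mathcal X_b}1_{\{N_x\ge q\}}$ we obtain
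\[
G_b\le\one+t\bar B_b\otimes\one-t\sum_{x\in\mathcal X_b}(\one-\Pi_x)\le\one+t\bar B_b\otimes\one-t\zeta Y_b .
\]
The norms of $B_b$ and $Y_b$ are $O(1)$. A first order expansion therefore gives, for small $\eps$,
\begin{equation}\label{Gb}
G_b\le e^{O(t^2)}\,\big(e^{t\bar B_b/2}\otimes\one\big)\,e^{-t\zeta Y_b}\,\big(e^{t\bar B_b/2}\otimes\one\big).
\end{equation}

\textbf{Step 3. The factor $I_2$.} The operator $B_b\ge0$ commutes with $\tau_b$. Put
\[
z_b=\Tr\tau_be^{tB_b}\ge1,\qquad\tau'=\bigotimes_b\tau_be^{tB_b}/z_b .
\]
For small $\eps$ we have $t\|B_b\|\le\eta\ell/(4L)$ and $t\zeta\le\beta$, so Lemma \ref{lem-overlap} applies to $\tau'$ with $y=t\zeta$. Tensor products preserve inequalities between positive operators. Hence \eqref{Gb} gives
\begin{equation}\label{I2}
I_2\le\prod_b\big(e^{O(t^2)}z_b\big)\cdot\Tr\Omega(\tau')e^{-t\zeta Y}\le e^{-\kappa\zeta tm}\prod_b\big(e^{O(t^2)}z_b\big).
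\end{equation}
With $p=(\lambda_+-1)/(\lambda_++1)$ we have $\Tr\tau_b1_{\{N_x\ge q\}}\le p^q$. Thus $\log z_b\le t(s_b+2\ell p^q)+O(t^2)$.

\textbf{Step 4. Conclusion.} The terms $\mp ts_b$ in \eqref{I1} and \eqref{I2} cancel, and
\[
\log(I_1I_2)\le tm\big(\theta\lambda_+^2+2p^q-\kappa\zeta+O(\eps)\big).
\]
Here $\theta\lambda_+^2=\kappa\zeta/4$. Choose $q_0$ with $2p^{q_0}\le\kappa\zeta/4$. Given $\ell$ and $q\ge q_0$, choose $\eps_0$ so that the last term is at most $\kappa\zeta/4$ as well. The claim follows with $c_0=\theta\kappa\zeta/16$.
\end{proof}

\subsection{Embedding the product model in the time series}

The fidelities in question may be exponentially small, so approximation in trace norm is not enough. We use instead the quantity $\chi(\rho'\|\rho)=\|\rho^{-1/2}\rho'\|_2^2$, which is multiplicative under tensor products. The properties we need are proved in Appendix \ref{app-chi}.

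The first step replaces $\sigma_\xi$ by the Gaussian state
\[
\tilde\sigma_\xi=\bigotimes_b\NN(\lambda_bI_{E_b}+\eps H_b),\qquad H_b=\frac{\lambda_b^2-1}{2}\sum_{x\in\mathcal X_b}\xi_xP_x .
\]

\begin{lemma}\label{lem-linear}
Given $\ell$ and $\delta>0$, there are $q\ge q_0$ and $\eps_1>0$ such that $\log\chi(\tilde\sigma_\xi\|\sigma_\xi)\le\delta m\eps^2$ for $\eps\le\eps_1$, uniformly in $m$, $\xi$, the $\lambda_b$ and the $w_i$.
\end{lemma}

\begin{proof}
Consider one block. All operators below preserve the finite dimensional eigenspaces of $N=N_{E_b}$, on which $\tau_b$ is scalar. Write $\|X\|_\tau^2=\Tr\tau_bX^*X$ and $\NN(\lambda_bI+\eps H_b)=\tau_b\Phi_\eps$.

In the number basis of the eigenmodes of $H_b$, the operator $\Phi_\eps$ is a product of $\ell$ geometric likelihood ratios. The score of the geometric law with respect to $\lambda$ is $2(k-\nu)/(\lambda^2-1)$, where $\nu=(\lambda-1)/2$. Hence the derivative of $\Phi_\eps$ at $0$ is $\sum_x\xi_x(N_x-\nu_b)$. The second derivative is bounded by $C(1+N)^2e^{C\eps N}$ with $C=C(\ell,\lambda_\pm)$, and this has bounded norm $\|\cdot\|_\tau$ for small $\eps$. So $\Psi=\Phi_\eps-\one-\eps Z_b$ satisfies
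\[
\|\Psi\|_\tau\le2\ell\eps\max_x\|(N_x-q)_+\|_\tau+C'\eps^2 .
\]
The maximum tends to $0$ as $q\to\infty$, uniformly in $\lambda_b$. Since $\Tr\tau_b\Psi=0$ and $\one+\eps Z_b\ge\frac12$, the factor of $\chi$ from this block is
\[
\Tr\tau_b\Phi_\eps(\one+\eps Z_b)^{-1}\Phi_\eps=1+\Tr\tau_b\Psi(\one+\eps Z_b)^{-1}\Psi\le1+2\|\Psi\|_\tau^2 .
\]
Choose $q$ large and then $\eps_1$ small.
\end{proof}

Now let $a^\circ$ and $\gamma_n$ be as in Theorem \ref{thm-local}, with $\lambda_-=\min a^\circ$ and $\lambda_+=\max a^\circ$. Put
\[
\eps=\gamma_n/(3\lambda_+^2).
\]
For fixed $\ell$, let $m$ be the largest multiple of $\ell$ with $m\le n-1/\gamma_n$, and let $r=n-m$. Then $1/\gamma_n\le r\le1/\gamma_n+\ell$, so $r=o(n)$. Let $\lambda_b$ be the value of $a^\circ$ at the first frequency of block $b$.

For the cell $V_i=\operatorname{span}(u_{iL},\dots,u_{iL+L-1})\subset E_b$, take a plane wave halfway between two Fourier frequencies and project it onto the block:
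\[
v_i=u(\omega_{iL}+\pi/m),\qquad w_i=P_{E_b}v_i/\|P_{E_b}v_i\| .
\]
The $v_i$ are orthonormal. With $y=iL+\frac12-j$,
\begin{equation}\label{sinc}
\frac1{\pi|y|}\le|\langle u_j,v_i\rangle|=\frac1{m|\sin(\pi y/m)|}\le\frac1{2\operatorname{dist}(y,m\mathbb Z)} .
\end{equation}
In particular $\|P_{E_b}v_i\|\ge2/\pi$, and \eqref{probe} holds.

\begin{lemma}\label{lem-embed}
For every $\xi$ there is $a_\xi\in\mathcal U_n(a^\circ,\gamma_n)$ such that the symbols
\[
A'_\xi=WA_n(a_\xi)W^*,\qquad A_\xi=\Big(\bigoplus_b(\lambda_bI_{E_b}+\eps H_b)\Big)\oplus A_r(a^\circ)
\]
satisfy, uniformly in $\xi$ as $n\to\infty$ with $\ell$ fixed,
\[
\|A'_\xi-A_\xi\|\to0,\qquad\|A'_\xi-A_\xi\|_2^2\le\Big(C\,\frac{\log\ell}{\ell}+o(1)\Big)m\eps^2 .
\]
Here $C$ depends only on $a^\circ$.
\end{lemma}

\begin{proof}
\textbf{Step 1. The spectral density.} Write $\eps\bigoplus_bH_b=\sum_jc_jP_{u_j}+\sum_ic_i'P_{w_i}$, with the coefficients given by the definition of $H_b$. They have modulus at most $\eps\lambda_+^2/2=\gamma_n/6$.

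Let $\mathcal K_p(\omega)=\sum_{|k|<p}(1-|k|/p)e^{ik\omega}\ge0$ be the Fej\'er kernel, and let $\mathcal V=2\mathcal K_{2m}-\mathcal K_m$ be the de la Vall\'ee Poussin kernel. The Fourier coefficients of $\mathcal V$ equal $1$ for $|k|\le m$, so $A_m(\mathcal V(\cdot-\omega))=mP_{u(\omega)}$ for every $\omega$. Define $a_\xi=a^\circ+g$, where
\[
g=\frac1m\sum_jc_j\,\mathcal V(\cdot-\omega_j)+\frac1m\sum_ic_i'\,\mathcal V(\cdot-\omega_{iL}-\pi/m).
\]
Then $\deg g<2m$, and
\[
A_m(g)=\sum_jc_jP_{u_j}+\sum_ic'_iP_{v_i}.
\]
The centers of the kernels are distinct points of the grid of $2m$ multiples of $\pi/m$. For $p\le2m$, the translates of $\mathcal K_p$ over this grid sum to $2m$. Hence $\|g\|_\infty\le m^{-1}(\gamma_n/6)\cdot6m=\gamma_n$, and $a_\xi\in\mathcal U_n(a^\circ,\gamma_n)$.

\textbf{Step 2. Three negligible terms.} We have $A'_\xi-A_\xi=\Xi_1+\Xi_2+\Xi_3+\Xi_4$, where
\begin{align*}
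\Xi_1&=WA_n(a^\circ)W^*-C_m(a^\circ)\oplus A_r(a^\circ),&
\Xi_2&=\Big(C_m(a^\circ)-\bigoplus_b\lambda_bI_{E_b}\Big)\oplus0,\\
\Xi_3&=WA_n(g)W^*-A_m(g)\oplus0,&
\Xi_4&=\sum_ic_i'(P_{v_i}-P_{w_i})\oplus0 .
\end{align*}
Lemma \ref{lem-fold} gives $\|\Xi_1\|_2^2\le C/r\le C\gamma_n$. Since $a^\circ$ is Lipschitz, $\|\Xi_2\|_2^2\le C\ell^2/m$. The entries of $\Xi_3$ with both indices in $[r,m)$ vanish, so its rank is at most $4r$. Also $\|\Xi_3\|\le2\gamma_n$, whence $\|\Xi_3\|_2^2\le16r\gamma_n^2=O(\gamma_n)$. All three terms tend to $0$ in norm. Because $n\gamma_n\to\infty$, their squared Hilbert--Schmidt norms are $o(m\eps^2)$.

\textbf{Step 3. Leakage between blocks.} Suppose that $u_{iL}$ has position $p\in\{0,\dots,\ell-1\}$ in its block $E_b$. By \eqref{sinc},
\begin{align*}
\|v_i-w_i\|^2&\le2\|(I-P_{E_b})v_i\|^2\\
&\le\frac12\sum_{j\in\mathbb Z\setminus[0,\ell-1]}\Big(p+\frac12-j\Big)^{-2}\le\frac C{p+1}+\frac C{\ell-p}.
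\end{align*}
Let $\mathbf v$ and $\mathbf w$ be the matrices with columns $v_i$ and $w_i$. Summing over the cells gives $\|\mathbf v-\mathbf w\|_2^2\le Cm\ell^{-1}\log\ell$. Clearly $\|\mathbf v\|=1$. The matrix $\mathbf w$ is block diagonal, and each block arises from orthonormal columns by a projection and a rescaling of the columns by at most $\pi/2$. Hence $\|\mathbf w\|\le\pi/2$.

With $\mathbf c=\operatorname{diag}(c_i')$, the nonzero part of $\Xi_4$ is
\[
(\mathbf v-\mathbf w)\mathbf c\mathbf v^*+\mathbf w\mathbf c(\mathbf v-\mathbf w)^* .
\]
Thus $\|\Xi_4\|\le C\eps$ and $\|\Xi_4\|_2^2\le Cm\eps^2\ell^{-1}\log\ell$.
\end{proof}

\subsection{Proofs of the main theorems}\label{sub-final}

\begin{proof}[Proof of Theorem \ref{thm-local}]
If $\|g\|_\infty\le\gamma_n$, then $\|A_n(g)\|_2^2\le n\gamma_n^2$. The upper bound therefore follows from Lemma \ref{lem-relent} and \eqref{fvg}.

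For the lower bound, take $\eta=(s(a^\circ)-R)/2$ in Subsection \ref{sub-product}. This fixes $L$, $q_0$ and $c_0$. For large $n$, the spectrum of $A_\xi$ lies in a compact subinterval of $(1,\infty)$ that depends only on $a^\circ$. By Lemmas \ref{lem-embed} and \ref{lem-chi}, we can next fix $\ell$ so large that, for large $n$ and all $\xi$,
\[
\chi_1:=\chi\big(\NN(A'_\xi)\|\NN(A_\xi)\big)\le e^{c_0m\eps^2/15}.
\]
By Lemma \ref{lem-linear}, we can then fix $q\ge q_0$ so that $\chi_2:=\chi(\tilde\sigma_\xi\|\sigma_\xi)$ obeys the same bound for large $n$. Since $\sum_b\ell h(\lambda_b)=n(s(a^\circ)+o(1))$, condition \eqref{Dcond} holds for $D=\lfloor e^{nR}\rfloor$ and large $n$.

Let $\Lambda$ be a transition on $\FF(\CC^n)$ of width at most $D$. Let $\Lambda_1$ be its conjugate by $W_F$, acting on $\FF(\CC^m)\otimes\FF(\CC^r)$. Define
\[
\Lambda_2\sigma=\Tr_{\FF(\CC^r)}\Lambda_1(\sigma\otimes\rho_{r,a^\circ}).
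\]
Both transitions have width at most $D$. Note that $\NN(A_\xi)=\tilde\sigma_\xi\otimes\rho_{r,a^\circ}$. Lemma \ref{lem-change} and monotonicity of the fidelity under the partial trace give
\[
F(\Lambda\rho_{n,a_\xi},\rho_{n,a_\xi})^4\le\chi_1^{3/2}F\big(\Lambda_1\NN(A_\xi),\NN(A_\xi)\big)\le\chi_1^{3/2}F(\Lambda_2\tilde\sigma_\xi,\tilde\sigma_\xi).
\]
A second application of Lemma \ref{lem-change} gives
\[
F(\Lambda\rho_{n,a_\xi},\rho_{n,a_\xi})^{16}\le\chi_1^6\chi_2^{3/2}F(\Lambda_2\sigma_\xi,\sigma_\xi)\le e^{c_0m\eps^2/2}F(\Lambda_2\sigma_\xi,\sigma_\xi).
\]
Since $\eps\to0$, Proposition \ref{prop-product} applies to $\Lambda_2$ for large $n$. We obtain
\[
\min_\xi F(\Lambda\rho_{n,a_\xi},\rho_{n,a_\xi})\le\exp(-c_0m\eps^2/32).
\]
Only finitely many states are involved. By Lemma \ref{lem-width} and continuity of $F$, the inequality extends to all $D$-storages. Finally $m/n\to1$ and $\eps=\gamma_n/(3\lambda_+^2)$.
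\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-general}]
Propositions \ref{prop-above} and \ref{prop-below} give (i), (iii) and the upper bound in (ii). If $R<s^-(\Theta)$, choose an inner point $a^\circ$ with $s(a^\circ)>R$, and apply Theorem \ref{thm-local} with $\gamma_n=\delta n^{-\alpha}$. The formula for $R(\Theta)$ follows from \eqref{lecam}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-main}]
By concavity, $s(a)\le h(a_0)\le h(\sqrt M)$ on $\Theta_1(\alpha,M)$. If $\deg g<2n$ and $\|g\|_\infty\le\delta n^{-\alpha}$, then $\|g\|_{2,\alpha}^2\le(2n)^{2\alpha}\|g\|_\infty^2\le4\delta^2$. So every trigonometric polynomial that satisfies both defining inequalities of $\Theta_1(\alpha,M)$ strictly is an inner point. This includes the constants in $(1+M^{-1},\sqrt M)$. Hence $s^-(\Theta)=s^+(\Theta)=h(\sqrt M)$, and Theorem \ref{thm-general} applies.
\end{proof}

\appendix
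\section{Appendix}

\subsection{Facts about the fidelity}

The following standard facts hold for density operators on a separable Hilbert space. The fidelity is symmetric, is continuous in trace norm, and does not decrease under transitions. The function $(1-F)^{1/2}$ is a metric. One has
\begin{equation}\label{fvg}
1-F(\rho,\sigma)\le\tfrac12\|\rho-\sigma\|_1\le\big(1-F(\rho,\sigma)^2\big)^{1/2},\qquad-2\log F(\rho,\sigma)\le S(\rho\|\sigma);
\end{equation}
see \cite{FG99} for the first pair of inequalities. Pinsker's inequality states that $\|\rho-\sigma\|_1^2\le2S(\rho\|\sigma)$. Alberti's formula \cite{Alb83} is
\begin{equation}\label{alberti}
F(\rho,\sigma)^2=\inf_X\,(\Tr\rho X)(\Tr\sigma X^{-1}),
\end{equation}
where $X$ ranges over the bounded positive operators with bounded inverse.

\subsection{Changing the state in a fidelity bound}\label{app-chi}

Let $\rho$ be faithful. If $\rho'=\rho^{1/2}K$ for a Hilbert--Schmidt operator $K$, put $\chi(\rho'\|\rho)=\|K\|_2^2$. Otherwise put $\chi=\infty$. Thus $\log\chi$ is the Petz--R\'enyi divergence of order $2$.

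\begin{lemma}\label{lem-change}
For every transition $\Lambda$ of the system into itself,
\[
F(\Lambda\rho',\rho')^4\le\chi(\rho'\|\rho)^{3/2}\,F(\Lambda\rho,\rho).
\]
\end{lemma}

\begin{proof}
Let $\chi=\chi(\rho'\|\rho)<\infty$. By the Cauchy--Schwarz inequality, $(\Tr\rho'X)^2\le\chi\Tr\rho X^2$ for all bounded self-adjoint $X$. By Kadison's inequality $(\Lambda^*X)^2\le\Lambda^*(X^2)$, the pair $(\Lambda\rho',\Lambda\rho)$ has the same property. For any pair $(\varphi',\varphi)$ with this property, any state $\sigma$, and any $X$ as in \eqref{alberti},
\[
F(\varphi',\sigma)^2\le(\Tr\varphi'X^{1/2})(\Tr\sigma X^{-1/2})\le\big(\chi\,\Tr\varphi X\,\Tr\sigma X^{-1}\big)^{1/2}.
\]
Hence $F(\varphi',\sigma)^2\le\chi^{1/2}F(\varphi,\sigma)$. Using this for both pairs gives
\[
F(\Lambda\rho',\rho')^4\le\chi\,F(\Lambda\rho,\rho')^2\le\chi^{3/2}F(\Lambda\rho,\rho).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem-chi}
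Let the spectrum of $A$ lie in a compact subinterval of $(1,\infty)$. There are $\delta,C>0$, depending only on this interval, such that $\|A'-A\|\le\delta$ implies
\[
\log\chi\big(\NN(A')\|\NN(A)\big)\le C\|A'-A\|_2^2 .
\]
\end{lemma}

\begin{proof}
Let $\Gamma$ and $\Gamma'$ correspond to $A$ and $A'$ as in \eqref{gauss}. Put
\begin{gather*}
H=\Gamma'-\Gamma=2(A+I)^{-1}(A'-A)(A'+I)^{-1},\\
G_1=(I-\Gamma)^{-1/2}H(I-\Gamma)^{-1/2},\qquad G_2=(I-\Gamma)^{-1/2}H\Gamma^{-1}H(I-\Gamma)^{-1/2}.
\end{gather*}
Then $I-\Gamma'\Gamma^{-1}\Gamma'=(I-\Gamma)^{1/2}(I-2G_1-G_2)(I-\Gamma)^{1/2}$. For small $\delta$ we have $\|2G_1+G_2\|\le1/2$, so $\Gamma'\Gamma^{-1}\Gamma'<I$. Since $\Tr B_F=\det(I-B)^{-1}$ for $0\le B<I$,
\[
\chi=\frac{\det(I-\Gamma')^2}{\det(I-\Gamma)\det(I-\Gamma'\Gamma^{-1}\Gamma')}=\frac{\det(I-G_1)^2}{\det(I-2G_1-G_2)} .
\]
Use $\log(1-x)\le-x$ in the numerator, and $-\log(1-x)\le x+x^2$ for $|x|\le1/2$ in the denominator. The terms $\Tr G_1$ cancel, and
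\[
\log\chi\le\Tr G_2+\|2G_1+G_2\|_2^2\le C\|H\|_2^2\le C\|A'-A\|_2^2 .\qedhere
\]
\end{proof}

\end{document}
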